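# Label Distribution Alignment Can Remove Confirmation Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dist-PU trains a flexible classifier on unlabeled data by aligning its predicted label distribution, minimizing its entropy and enforcing consistency. The objective is nonconvex, and its bad local minima are one form of confirmation bias. We prove that a suitable version of it has none. The classifier may be any function. The data may form any number of clusters of unequal sizes, provided that augmentation has spectral gap $\lambda$ inside each cluster and crosses between clusters with probability at most $\rho$. With the Gini entropy and the label distribution split into equal shares, every local minimum has error $O(\rho/\lambda)$ up to logarithms. Gradient flow attains the same bound from almost every initialization. A few labeled positives then give a PU classifier with this risk, which is optimal up to logarithms when labels are few. With the Shannon entropy, or with direct alignment to a nonuniform prior, bad local minima do occur.

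## 1. Introduction

In positive-unlabeled (PU) learning, labeled positives are scarce and labeled negatives are absent, so most of the training signal must come from unlabeled data. Dist-PU, by Zhao et al. [1], extracts this signal in three ways. It aligns the mean prediction with the known class prior. It minimizes entropy to escape the trivial solution in which every score equals the prior. It also regularizes with Mixup.

The guarantee in [1] is a VC bound on the risk in terms of the training loss. Such a bound is vacuous for a model that can fit any labeling, and it does not say where training ends. Indeed, the authors expected alignment and entropy minimization to reinforce early mistakes, a failure known as *confirmation bias*. General theories of self-training and contrastive learning [2, 3] leave the same gap, because they analyze global minimizers.

We therefore ask whether these ingredients can make *every local minimum* accurate, with no restriction on the classifier. The answer is yes, after two changes. The entropy must have bounded curvature, and the label distribution must be split into equal shares. Our contributions are as follows.

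- With a quadratic alignment penalty, every local minimum has error $\tilde O(\rho/\lambda)$, and gradient flow reaches this error from almost every start. The number of clusters and their imbalance enter the error only logarithmically (Theorem 1). This gives a PU learner whose number of labeled positives does not depend on model capacity (Corollary 1).
- With the absolute-value penalty of Dist-PU and any target distribution, the confusion matrix of every local minimum is nearly supported on a forest. Equal shares then force accuracy (Theorem 2).
- Undoing either change produces bad local minima, and the rate $\rho/\lambda$ cannot be improved with few labels (Proposition 1).

## 2. Related work

Cost-sensitive PU methods [4, 5] and the sample complexity bounds of Mansouri and Ben-David [6] control the capacity of the hypothesis class. We instead use the structure of the data. Our assumptions are a spectral form of the expansion and separation conditions of Wei et al. [2], stated on an augmentation graph as in HaoChen et al. [3]. Those are the closest guarantees, and they concern global minimizers. To our knowledge, no earlier result covers all local minima of aligned entropy minimization under such assumptions.

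Combining confident predictions with a balanced label marginal goes back to Bridle et al. [7]. Using more outputs than classes, with equal mass on each, is established practice [8, 9]. Closely related quadratic programs appear in graph partitioning [10]. We claim the analysis, not these design ideas.

Landscapes with a prescribed label distribution have been studied for centroid models. Mena et al. [11] treat two Gaussians, and Mena [12] excludes one type of bad stationary point for larger mixtures. Luo and Mixon [13] analyze an averaged balanced $k$-means objective. Our mass-exchange perturbations follow two classical ideas: the cycle argument for vertices of transportation polytopes [14], and volume-preserving second variations [15]. The main new tool is Lemma 1, an $\ell_1$ estimate for stationary points that loses only a logarithm in the number of outputs.

## 3. Methodology

### 3.1. Problem setting

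Let $\mathcal X$ be a finite set of any size, such as all augmented inputs. Let $(X,X')$ be an exchangeable pair of views, with $\Pr(X=x)>0$ for all $x$. We write $|\cdot|$ and $|\cdot|_1$ for the Euclidean and $\ell_1$ norms of vectors. For scalar or vector functions, put $\langle f,g\rangle=\mathbb E[f(X)\cdot g(X)]$ and $\|f\|^2=\langle f,f\rangle$. Define

$$Wf(x)=\mathbb E[f(X')\mid X=x],\qquad L=I-W,\qquad \mathcal D(f)=\tfrac12\mathbb E|f(X)-f(X')|^2=\langle f,Lf\rangle .$$

The set $\mathcal X$ is partitioned into unknown clusters $V_1,\dots,V_N$ of masses $w_1,\dots,w_N$. Write $\mathbb E_k$ and $\Pr_k$ for conditioning on $X\in V_k$. For $x\in V_k$, let $r(x)=\Pr(X'\notin V_k\mid X=x)$, and put $\rho_k=\mathbb E_k r$. Let $W_k$ be the walk on $V_k$ that stays in place whenever $W$ would leave $V_k$. Put $L_k=I-W_k$ and $\mathcal D_k(f)=\mathbb E_k[f\cdot L_kf]$.

We assume the following for some $\rho,\lambda\in(0,1]$.

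- **Separation:** $\sum_k w_k\rho_k\le\rho$.
- **Expansion:** $\mathcal D_k(f)\ge\lambda\,\mathbb E_k(f-\mathbb E_kf)^2$ for all $k$ and all real functions $f$.

A classifier with $K\ge2$ outputs is any map $q$ from $\mathcal X$ to the probability simplex in $\mathbb R^K$. Its cluster means, confusion matrix and error are

$$a_k=\mathbb E_kq,\qquad A_{ki}=w_ka_{ki},\qquad \operatorname{err}(q)=1-\sum_i\max_kA_{ki}.$$

Thus $\operatorname{err}(q)$ is the probability of a mistake when we draw an output from $q(X)$ and report the cluster holding the largest share of that output.

In PU learning, each cluster is wholly positive or wholly negative. The positive clusters have total mass $\pi_P>0$. We observe $n_L$ independent draws of $X$ conditioned on being positive.

### 3.2. Label distribution alignment

Given a target distribution $\pi$ on the outputs, with positive entries, we minimize

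$$J(q)=\mathcal D(q)+\mu\,\mathbb E\big[1-|q(X)|^2\big]+R(\mathbb Eq).\tag{1}$$

The first term enforces consistency and takes the place of Mixup. The second is the Gini entropy. The third is one of two alignment penalties:

$$R_1(v)=3|v-\pi|_1,\qquad R_2(v)=\frac{\mu K}{4}|v-\pi|^2 .$$

We use $R_2$ only with uniform $\pi$. Set

$$\ell=\log\frac{2e}{\rho},\qquad \mu_*=\frac{\lambda}{10\,\ell\log(K/\rho)},\qquad \varepsilon=\frac{6600\,\ell\rho}{\mu}.$$

Constants are not optimized. Note that $\mu_*\le\lambda/2$.

**Theorem 1.** *Let $R=R_2$, $K\ge16/\min_kw_k$ and $0<\mu\le\mu_*$.*

*(a) Every local minimizer $q$ of $J$ satisfies $\operatorname{err}(q)\le\varepsilon$.*

*(b) Write $q_i(x)=z_i(x)^2$ with each $z(x)$ on the unit sphere. From almost every initial point, the gradient flow of $J$ in $z$ converges, and its limit satisfies $\operatorname{err}(q)\le\varepsilon$.*

For $\mu=\mu_*$, the bound is

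$$\operatorname{err}(q)=O\Big(\frac\rho\lambda\,\log^2\frac{2e}\rho\,\log\frac K\rho\Big).$$

It does not depend on $|\mathcal X|$. Part (a) also holds in the weight space of any network whose map from weights to predictions is open.

The labeled positives are needed only to name the outputs. Call output $i$ *positive* if the mean of $q_i$ over the labeled positives is at least $\mathbb Eq_i/(2\pi_P)$. Let $s$ be the sum of the positive outputs.

**Corollary 1.** *Let $q$ be as in Theorem 1, obtained independently of the labeled positives. If $n_L\ge48K\pi_P\log(K/\delta)$, then with probability at least $1-\delta$ the classifier $\mathbb 1[s>1/2]$ has zero-one risk at most $8\varepsilon$.*

The next result concerns the absolute-value penalty used by Dist-PU. We regard pairs $(k,i)$ as edges of a bipartite graph between clusters and outputs.

**Theorem 2.** *Let $R=R_1$ and $0<\mu\le\mu_*$. Every local minimizer $q$ of $J$ satisfies $\mathbb Eq=\pi$ and the following.*

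*(a) There is a forest $F$ with $\sum_{(k,i)\notin F}A_{ki}\le\varepsilon$.*

*(b) If $\pi$ is uniform, then $\operatorname{err}(q)\le(N-1)/K+\varepsilon$.*

*(c) If moreover every $m_k=Kw_k$ is an integer and $\varepsilon\le1/(4K)$, then $\operatorname{err}(q)\le(\max_km_k)\,\rho/\mu$.*

For example, with two clusters and the prior $\pi_P=0.4$ used in [1], part (c) calls for five outputs of mass $0.2$ each.

### 3.3. Entropy minimization

Entropy minimization rewards confident predictions, so it could in principle sustain an irregular labeling inside a cluster. We first show that a weight $\mu\le\mu_*$ cannot do so.

Call $q$ *stationary* if there are $b\in\mathbb R^K$ and $u:\mathcal X\to\mathbb R$ such that, for all $x$ and $i$,

$$Lq_i(x)-\mu q_i(x)+b_i\ge u(x),\quad\text{with equality if }q_i(x)>0.\tag{2}$$

**Lemma 1.** *Let $q$ be stationary and $0<\mu\le\mu_*$. With $\sigma_k=\rho_k+\rho$,*

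$$\mathbb E_k|L_kq|_1\le15\,\ell\sigma_k,\qquad \mu\,\mathbb E_k|q-a_k|_1\le2\sigma_k .$$

The $\ell_1$ norm matters here. The usual energy estimate controls the Euclidean norm, which barely sees a prediction spread over many small outputs. Converting that estimate would cost a power of $K$.

### 3.4. Confirmation bias

Lemma 1 implies that almost all mass belongs to outputs that are present throughout most of a cluster. Call $(k,i)$ *spread* if

$$\mathbb E_k|L_kq_i|+\mu\,\mathbb E_k|q_i-a_{ki}|+\big(\rho_k+\mathcal D_k(q)\big)a_{ki}<\frac{\mu a_{ki}}{100}.\tag{3}$$

**Lemma 2.** *Under the hypotheses of Lemma 1, the entries $A_{ki}$ of the pairs that are not spread sum to at most $\varepsilon$. For a spread pair, the function $\phi_{ki}=\mathbb 1_{V_k}\min(1,q_i/a_{ki})$ satisfies*

$$\mathbb E_k\phi_{ki}>0.99,\qquad \mathcal D_k(\phi_{ki})+\mathcal D_k(q)+\rho_k<\mu/100 .\tag{4}$$

Suppose that one output is spread in two clusters. We can raise it in one and lower it in the other while keeping its total mass fixed. By (4), this costs little consistency. The other outputs share the displaced mass, so it also costs little alignment. The concavity of the entropy outweighs both costs, and the point is a saddle. Full proofs are in the supplementary material.

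## 4. Ablation studies

The following proposition shows what fails when parts of the construction are changed.

**Proposition 1.**

*(a) Entropy. Replace the Gini entropy by the Shannon entropy with any $\mu>0$, or keep it and take $\mu>2$. Then every one-hot $q$ with $\mathbb Eq=\pi$ is a strict local minimizer.*

*(b) Trivial solution. Suppose $\mu\le1$ and $\mu$ is at most the spectral gap of the whole walk $W$. Then $q\equiv\pi$ is a global minimizer for $R_1$, and for $R_2$ when $K\ge4$.*

*(c) Equal shares. Let $R=R_1$, $K=N$ and $\pi=w$, with $w_1<w_2$. Suppose that all $\rho_k=0$ and $0<\mu<\lambda$. Then some strict local minimizer has error $\min(w_1,w_2-w_1)$.*

*(d) Rate. Let $\rho\le\lambda\le1/2$ and $n_L\le\lambda/\rho$. Every PU learner, even one that knows $\pi_P$ and the law of $(X,X')$, has risk at least $\rho/(4\lambda)$ with probability at least $1/4$ on some instance satisfying our assumptions.*

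In this model, parts (a) and (c) confirm the concern of Zhao et al. for their own choices of entropy and target. Part (b) recovers their trivial solution.

## 5. Conclusion

Alignment to equal shares, Gini entropy minimization and consistency together give an objective whose local minima are all accurate, even for an unrestricted classifier. The result concerns a modification of Dist-PU. Besides the two changes above, it uses pairwise consistency instead of Mixup, and it reserves the labeled positives for naming outputs. The error is measured on the augmentation space used for training. We do not know whether the logarithmic factors are necessary, and we give no rate of convergence for the gradient flow.

## References

[1] Y. Zhao, Q. Xu, Y. Jiang, P. Wen, Q. Huang. Dist-PU: Positive-unlabeled learning from a label distribution perspective. CVPR, 2022.

[2] C. Wei, K. Shen, Y. Chen, T. Ma. Theoretical analysis of self-training with deep networks on unlabeled data. ICLR, 2021.

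[3] J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.

[4] M. du Plessis, G. Niu, M. Sugiyama. Analysis of learning from positive and unlabeled data. NIPS, 2014.

[5] R. Kiryo, G. Niu, M. du Plessis, M. Sugiyama. Positive-unlabeled learning with non-negative risk estimator. NIPS, 2017.

[6] F. Mansouri, S. Ben-David. Learning from positive and unlabeled examples: finite size sample bounds. arXiv:2507.07354.

[7] J. Bridle, A. Heading, D. MacKay. Unsupervised classifiers, mutual information and "phantom targets". NIPS, 1991.

[8] X. Ji, J. Henriques, A. Vedaldi. Invariant information clustering for unsupervised image classification and segmentation. ICCV, 2019.

[9] Y. Asano, C. Rupprecht, A. Vedaldi. Self-labelling via simultaneous clustering and representation learning. ICLR, 2020.

[10] W. Hager, Y. Krylyuk. Graph partitioning and continuous quadratic programming. SIAM J. Discrete Math., 1999.

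[11] G. Mena, A. Nejatbakhsh, E. Varol, J. Niles-Weed. Sinkhorn EM. arXiv:2006.16548.

[12] G. Mena. On model-based clustering with entropic optimal transport. arXiv:2605.03240.

[13] W. Luo, D. Mixon. BalLOT: Balanced $k$-means clustering with optimal transport. arXiv:2512.05926.

[14] V. Klee, C. Witzgall. Facets and vertices of transportation polytopes. In *Mathematics of the Decision Sciences*, 1968.

[15] P. Sternberg, K. Zumbrun. Connectivity of phase boundaries in strictly convex domains. Arch. Rational Mech. Anal., 1998.

[16] S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. Seminari di Geometria, Bologna, 1984.

[17] J. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. Jordan, B. Recht. First-order methods almost always avoid strict saddle points. Math. Program., 2019.

## Supplementary material

Let $\mathbf e_i$ denote the basis vectors of $\mathbb R^K$, and let $\bar q$ equal $a_k$ on $V_k$. Put $m_k=Kw_k$. We use two immediate facts:

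$$\mathcal D(q)\ge\lambda\|q-\bar q\|^2,\qquad \mathcal D(f)=w_k\big(\mathcal D_k(f)+\mathbb E_k[r|f|^2]\big)\ \text{ if $f$ vanishes outside }V_k.\tag{5}$$

### A. Optimality conditions

Call $v:\mathcal X\to\mathbb R^K$ *admissible* if $\sum_iv_i=0$ and $v_i(x)=0$ whenever $q_i(x)=0$. Then $q+tv$ is a classifier for all small $t$ of either sign. Define

$$Q(v)=\mathcal D(v)-\mu\|v\|^2+\frac{\mu K}4|\mathbb Ev|^2 .$$

**The penalty $R_2$.** At a local minimizer, the KKT conditions give (2) with

$$b=\frac\mu4(M-\mathbf 1),\qquad M=K\,\mathbb Eq.\tag{6}$$

The second-order condition gives $Q(v)\ge0$ for all admissible $v$. We call any $q$ with these two properties *stable*.

**The penalty $R_1$.** Let $\mu\le\mu_*$, and suppose that $\mathbb Eq_i>\pi_i$ and $\mathbb Eq_j<\pi_j$. Move in the feasible direction $q_i(\mathbf e_j-\mathbf e_i)$. The penalty has derivative $-6\,\mathbb Eq_i$. The remaining terms have derivative

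$$2\,\mathbb E\big[q_i\,(L-\mu)(q_j-q_i)\big]\le2(2+\mu)\,\mathbb Eq_i<6\,\mathbb Eq_i .$$

So every local minimizer has $\mathbb Eq=\pi$. It is then also a local minimizer under this linear constraint. Hence it is stationary, and $Q(v)\ge0$ for all admissible $v$ with $\mathbb Ev=0$.

### B. Proof of Lemma 1

Fix $k$ and work on $V_k$. Write $a=a_k$, $d=\mathbb E_k|q-a|_1$ and $B=\sigma_k+\mu d$. Let

$$\xi(x)=Wq(x)-W_kq(x)=\mathbb E\big[(q(X')-q(x))\mathbb 1_{X'\notin V_k}\mid X=x\big].$$

Then $Lq=L_kq-\xi$ and $|\xi|_1\le2r$. Also $\sum_{i\in S}\xi_i\le r$ for every set $S$ of outputs.

Define

$$h=\mu(q-a)-Lq,\qquad c_i=b_i-\mu a_i,\qquad n_i=\mu a_i\mathbb 1_{q_i=0}.$$

These satisfy $\sum_ih_i=0$ pointwise, $\mathbb E_kh=\mathbb E_k\xi$ and $\mathbb E_k\sum_in_i\le\mu d$.

By (2), $h_i\le c_i-u$, with equality where $q_i>0$. Where $q_i=0$, we have $h_i=Wq_i-\mu a_i\ge-n_i$. Therefore

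$$\min(c_i-u,0)-n_i\ \le\ h_i\ \le\ c_i-u.\tag{7}$$

**Step 1: a tail bound for the multiplier $u$.** For $\beta\in\mathbb R$, put

$$g(\beta)=\sum_i(\beta-c_i)_+,\qquad H=\sum_{i:\,c_i\ge\beta}h_i .$$

Then $\mathbb E_kH\le\rho_k$. On $\{u<\beta\}$, the lower bound in (7) gives $H\ge-\sum_in_i$. On $\{u\ge\beta\}$, the upper bound gives

$$H=-\sum_{i:\,c_i<\beta}h_i\ \ge\ \sum_{i:\,c_i<\beta}(u-c_i)\ \ge\ g(\beta).$$

Taking expectations,

$$g(\beta)\,{\Pr}_k(u\ge\beta)\le\rho_k+\mu d\le B .$$

The function $g$ is continuous, takes every positive value, and is strictly increasing where positive. Hence $\Pr_k(g(u)\ge t)\le B/t$ for all $t>0$.

By (7), we also have $g(u)\le\sum_i(-h_i)_+=|h|_1/2\le2$. Since $B\ge\rho$,

$$\mathbb E_k\,g(u)\le\int_0^2\min(1,B/t)\,dt\le\ell B .$$

**Step 2: the Laplacian of $q$.** The lower bound in (7) now gives

$$\mathbb E_k|h|_1=2\,\mathbb E_k\sum_i(-h_i)_+\le2\ell B+2\mu d.$$

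Since $L_kq=\mu(q-a)-h+\xi$, it follows that

$$\mathbb E_k|L_kq|_1\le2\ell B+3\mu d+2\rho_k\le5\ell B.\tag{8}$$

**Step 3: closing the estimate.** Let $T=\lambda^{-1}\log(K/\rho)$ and write

$$q-a=\int_0^Te^{-tL_k}L_kq\,dt+\big(e^{-TL_k}q-a\big).$$

The Markov operators $e^{-tL_k}$ are contractions in $L^1(\Pr_k)$. The variance of $q_i$ on $V_k$ is at most $a_i$, so expansion gives

$$\mathbb E_k|e^{-TL_k}q-a|_1\le e^{-\lambda T}\sum_i\sqrt{a_i}\le\sqrt K\,e^{-\lambda T}\le\rho .$$

Thus $d\le5T\ell B+\rho$. The condition $\mu\le\mu_*$ says that $5T\ell\mu\le1/2$. Consequently

$$\mu d\le\tfrac12(\sigma_k+\mu d)+\mu\rho,$$

and so $\mu d\le2\sigma_k$. Then $B\le3\sigma_k$, and (8) finishes the proof. ∎

### C. Proof of Lemma 2

We have $\mathcal D_k(q)=\mathbb E_k[q\cdot L_kq]\le\mathbb E_k|L_kq|_1$. By Lemma 1, the left side of (3), summed over $i$, is at most $33\ell\sigma_k$. Since $\sum_kw_k\sigma_k\le2\rho$, the pairs violating (3) have total mass at most $6600\,\ell\rho/\mu$.

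Let $(k,i)$ be spread and write $\phi=\phi_{ki}$. Then

$$\mathbb E_k(1-\phi)\le\mathbb E_k|q_i-a_{ki}|/a_{ki}<0.01.$$

On $V_k$, $\phi$ is a nondecreasing, $1/a_{ki}$-Lipschitz function of $q_i$. Comparing increments along each edge gives

$$a_{ki}\mathcal D_k(\phi)\le\mathbb E_k[\phi\,L_kq_i]\le\mathbb E_k|L_kq_i| .$$

Together with (3), this proves (4). ∎

### D. Proof of Theorem 1

We show that every stable $q$ has $\operatorname{err}(q)\le\varepsilon$.

**Step 1: clusters use many outputs.** For any cluster $k$ and output $i$, condition (2) implies

$$\mathbb E_k\big[(Lq-\mu q+b)\cdot(\mathbf e_i-q)\big]\ge0 .$$

With $\xi$ as in Section B, we have

$$\mathbb E_kLq_i=-\mathbb E_k\xi_i\le\rho_k,\qquad \mathbb E_k[q\cdot Lq]\ge\mathcal D_k(q)-\rho_k .$$

Expansion gives $\mu\,\mathbb E_k|q|^2\le\mu|a_k|^2+\mathcal D_k(q)$. Substituting these bounds and (6),

$$0\le2\rho_k+\mu|a_k|^2+\frac\mu4\,(M_i-a_k\cdot M).$$

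Coordinatewise, $M\ge m_ka_k$, and $m_k\ge16$. So $|a_k|^2\le a_k\cdot M/16$, and

$$\tfrac34\,m_k|a_k|^2\ \le\ \tfrac34\,a_k\cdot M\ \le\ \min_iM_i+\frac{8\rho_k}\mu.\tag{9}$$

The entries of $M$ average to one. If cluster $k$ belongs to a spread pair, then $\rho_k<\mu/100$, and (9) yields

$$m_k|a_k|^2\le1.44,\qquad |a_k|\le0.3.\tag{10}$$

**Step 2: no output is spread in two clusters.** Suppose that output $j$ is spread in two clusters, which we number $1$ and $2$. For $k=1,2$, define

$$\gamma_k=\mathbb E_k[\phi_{kj}(1-q_j)],\qquad f_k=\frac{\phi_{kj}\,(\mathbf e_j-q)}{w_k\gamma_k}.$$

By (4) and (10), $\gamma_k\ge0.99-0.3=0.69$. Each $f_k$ is admissible, because $\phi_{kj}$ vanishes where $q_j$ does. We estimate the three terms of $Q(f_1-f_2)$.

*Entropy.* The $j$-th coordinate of $f_k$ has mean $1/w_k$ on $V_k$, so $\|f_k\|^2\ge1/w_k$. The two supports are disjoint.

*Consistency.* Since $|\mathbf e_j-q|^2\le2$ and $0\le\phi_{kj}\le1$, (5) and (4) give

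$$\mathcal D(f_k)\le\frac{4\mathcal D_k(\phi_{kj})+2\mathcal D_k(q)+2\rho_k}{w_k\gamma_k^2}\le\frac{0.04\,\mu}{w_k\gamma_k^2}.$$

Also $\mathcal D(f_1-f_2)\le2\mathcal D(f_1)+2\mathcal D(f_2)$.

*Alignment.* We have $\mathbb Ef_k=\mathbf e_j-\alpha_k$ with $0\le\alpha_k\le a_k/\gamma_k$ coordinatewise. Since $\alpha_1\cdot\alpha_2\ge0$, (10) gives

$$K|\mathbb E(f_1-f_2)|^2\le K|\alpha_1|^2+K|\alpha_2|^2\le\sum_{k=1}^2\frac{1.44}{w_k\gamma_k^2}.$$

Combining the three estimates,

$$Q(f_1-f_2)\le\sum_{k=1}^2\frac\mu{w_k}\Big(\frac{0.08+0.36}{\gamma_k^2}-1\Big)<0,$$

because $\gamma_k^2>0.47$. This contradicts stability.

Each output is therefore spread in at most one cluster, and Lemma 2 gives $\operatorname{err}(q)\le\varepsilon$. This proves (a).

**Step 3: gradient flow.** We use two known results.

- Every gradient trajectory of a real-analytic function on a compact analytic Riemannian manifold converges to a critical point [16].
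- For a $C^1$ diffeomorphism of a manifold, consider the fixed points at which its derivative has an eigenvalue of modulus greater than one. The set of points whose orbits converge to such a fixed point has measure zero [17].

The objective is a polynomial in $z$ on a product of spheres. Apply the second result to the time-one map of the flow. It follows that almost every trajectory converges to a critical point $z$ with positive semidefinite Hessian. It remains to show that the corresponding $q$ is stable.

Put $G=Lq-\mu q+b$, with $b$ as in (6), and $u=q\cdot G$. Criticality says that $z_i(G_i-u)=0$. Let $\zeta$ satisfy $\zeta(x)\cdot z(x)=0$ for all $x$. Along the curve $(z+t\zeta)/|z+t\zeta|$, the coefficient of $t^2$ in $J$ is

$$Q(2z\zeta)+2\,\mathbb E\sum_i(G_i-u)\zeta_i^2,$$

where $z\zeta$ is the coordinatewise product. This coefficient is nonnegative.

Taking $\zeta$ supported on one pair $(x,i)$ with $z_i(x)=0$ gives $G_i(x)\ge u(x)$. So (2) holds. For admissible $v$, take $\zeta_i=v_i/(2z_i)$ where $z_i\ne0$, and $\zeta_i=0$ elsewhere. This gives $Q(v)\ge0$. Hence $q$ is stable, which proves (b). ∎

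### E. Proof of Corollary 1

We may assume $\varepsilon\le1$. Average the second inequality of (9) with weights $w_k$. Since $\sum_kw_k\,a_k\cdot M=|M|^2/K\ge1$, we obtain $\min_iM_i\ge3/4-8\rho/\mu\ge1/2$. So each threshold $\theta_i=\mathbb Eq_i/(2\pi_P)$ is at least $1/(4K\pi_P)$.

Let $t_i$ be the smaller of the masses that output $i$ places on the positive and negative classes. Then $\sum_it_i\le\operatorname{err}(q)$.

Suppose $t_i\le\mathbb Eq_i/4$. The mean of $q_i$ on the positive class is then at least $3\theta_i/2$ or at most $\theta_i/2$. By the Chernoff bound, output $i$ is named after its majority class except with probability at most $e^{-n_L\theta_i/12}\le\delta/K$. Every other output has total mass below $4t_i$.

With probability at least $1-\delta$, we therefore have $\mathbb E|s-y|\le4\varepsilon$, where $y\in\{0,1\}$ is the true label. Thresholding at $1/2$ at most doubles this. ∎

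### F. Proof of Theorem 2

Section A gives $\mathbb Eq=\pi$ and stationarity.

**(a)** By Lemma 2, it suffices to show that the spread pairs form a forest $F$. Suppose that they contain a simple cycle, in which cluster $k_j$ is adjacent to outputs $i_{j-1}$ and $i_j$, with cyclic indices. Put

$$\phi_j=\min(\phi_{k_ji_{j-1}},\phi_{k_ji_j}),\qquad \psi_j=\frac{\phi_j}{\mathbb E\phi_j},\qquad v=\sum_j\psi_j\,(\mathbf e_{i_j}-\mathbf e_{i_{j-1}}).$$

Then $v$ is admissible and $\mathbb Ev=0$. By (4) and (5),

$$\mathcal D(\phi_j)\le0.02\,\mu w_{k_j},\qquad \|\phi_j\|^2\ge0.98^2\,w_{k_j}.$$

The nonzero coordinates of $v$ are $\psi_j-\psi_{j+1}$, and the $\psi_j$ have disjoint supports. Hence

$$\mathcal D(v)\le4\sum_j\mathcal D(\psi_j)<2\mu\sum_j\|\psi_j\|^2=\mu\|v\|^2 .$$

This contradicts $Q(v)\ge0$.

**(b)** If $n$ outputs have degree at least two in $F$, counting their edges gives $2n\le N+n-1$. So these outputs have total mass at most $(N-1)/K$. The other outputs contribute at most $\varepsilon$ to the error.

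**(c)** For a set of vertices, call its cluster mass minus its output mass its *imbalance*. Every imbalance is a multiple of $1/K$. A component of $F$ has imbalance at most $\varepsilon$ in absolute value, hence zero. So there is a unique real matrix $A^*$ supported on $F$ with the same row and column sums as $A$.

Delete an edge $(k,i)$ from its tree. The entry $A^*_{ki}$ is the imbalance of the part containing $k$. It is thus a multiple of $1/K$ within $\varepsilon$ of $A_{ki}$. Off $F$, we also have $|A_{ki}-A^*_{ki}|\le\varepsilon$. Since $\varepsilon\le1/(4K)$, the matrix $A^*$ is nonnegative. It therefore assigns each output wholly to one cluster, and $m_k$ outputs to cluster $k$.

Let $q^*$ be uniform, on each $V_k$, over the outputs assigned to $k$. Let $t_k$ be the sum of $A_{ki}$ over the outputs not assigned to $k$. Since $A_{ki}\le1/K$, we have $\sum_i|A_{ki}-A^*_{ki}|=2t_k$. With $S=\sum_kt_k/m_k$,

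$$\langle q^*,q^*-q\rangle=S,\qquad \|q^*-\bar q\|^2=\sum_{k,i}\frac{(A_{ki}-A^*_{ki})^2}{w_k}\le\frac S2 .$$

Consequently $\langle q,q^*-q\rangle\ge S/2-\|q-\bar q\|^2$. Since $\mathbb Eq^*=\mathbb Eq$, condition (2) gives

$$\mu\langle q,q^*-q\rangle\le\langle Lq,q^*-q\rangle\le\tfrac12\mathcal D(q^*)-\tfrac12\mathcal D(q).$$

By (5), $\mu\|q-\bar q\|^2\le\mathcal D(q)/2$. Hence $\mu S\le\mathcal D(q^*)\le\rho$, and

$$\operatorname{err}(q)\le\sum_kt_k\le(\max_km_k)\,\rho/\mu.\qquad∎$$

### G. Proof of Proposition 1

**(a)** The alignment penalty is zero at $q$ and nonnegative elsewhere. For a nearby $q'\neq q$, let $t=1-\langle q,q'\rangle>0$ be the mass moved.

The Shannon entropy increases by at least a constant times $t\log(1/t)$, while $\mathcal D$ changes by $O(t)$. With the Gini entropy, the first two terms of (1) change by

$$2\langle Lq-\mu q,q'-q\rangle+O(t^2)\ge2(\mu-2)t+O(t^2).$$

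In both cases, the total change is positive for small $t$.

**(b)** We have

$$J(q)-J(\pi)=\big[\mathcal D(q)-\mu\|q-\mathbb Eq\|^2\big]+\big[R(\mathbb Eq)-\mu(|\mathbb Eq|^2-|\pi|^2)\big].$$

The first bracket is nonnegative by hypothesis. The quantity $|\mathbb Eq|^2-|\pi|^2$ is at most $2|\mathbb Eq-\pi|_1$, and it equals $|\mathbb Eq-\pi|^2$ for uniform $\pi$. So the second bracket is nonnegative too.

**(c)** Let $\tau=w_1/w_2$. Define $q=\mathbf e_2$ on $V_1$, $q=\tau\mathbf e_1+(1-\tau)\mathbf e_2$ on $V_2$, and $q=\mathbf e_k$ on $V_k$ for $k\ge3$. This classifier is aligned and has the stated error. Put

$$f=(\tfrac12+\tau,\tfrac12,1,\dots,1),\qquad g=(\tau-\tfrac12,\tfrac12-\tau,0,\dots,0).$$

Then $f_k+g_i=a_{ki}$ on the support of $A$, and $f_k+g_i>0$ off it. Let $q'$ be a nearby classifier with confusion matrix $A'$. By (5) and $|g_i|\le1/2$,

$$J(q')-J(q)\ge(\lambda-\mu)\|q'-\bar q'\|^2+2\mu\!\!\sum_{A_{ki}=0}\!\!(f_k+g_i)A'_{ki}+(3-\mu)|\mathbb Eq'-\pi|_1-O(|A'-A|^2).$$

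The support of $A$ is a forest. So $A'-A$, whose row sums vanish, is determined linearly by its column sums and its entries off that support. The two middle terms are therefore at least a positive multiple of $|A'-A|$. This proves strict local minimality.

**(d)** Let $\theta=\rho/(4\lambda)$. Take points $x_1,x_2$ of mass $1/2-\theta$ each and $y_1,y_2$ of mass $\theta$ each. Give every ordered pair $(x_a,y_b)$ and $(y_b,x_a)$ probability $\lambda\theta$, and put the remaining probability on the diagonal.

Let the positive cluster be either $\{x_1,y_1\}$ or $\{x_1,y_2\}$, with its complement as the negative cluster. Both instances have prior $1/2$, crossing probability $\rho$ and internal spectral gaps at least $\lambda$.

In each instance, all labeled positives equal $x_1$ with probability at least $1-2\theta n_L\ge1/2$. On this event, the learner's input is the same for both. The two labelings differ on mass $2\theta$, so any classifier has risk at least $\theta$ on one of them. The claim follows. ∎
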